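\documentclass{article}
\usepackage{lmodern}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\plim}{Q_{\mathrm{lim}}}
\newcommand{\Wb}{\bar{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Monte-Carlo testing by betting from a single recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential Monte-Carlo test compares an observed statistic with resampled ones, one at a time, until a decision can be made. Fischer and Ramdas obtained an anytime-valid test by betting on these comparisons with a mixture of binomial strategies. They proved that the mixture is log-optimal for its prior, and that for a uniform prior on $[0,c]$ its wealth tends to $1/c$ or to $0$ according as the limiting p-value lies below or above $c$. The latter fact gives zero resampling risk. We prove both results in full by integrating the recursion that defines the binomial strategy. One integration against the prior identifies the log-optimal bets, and two integrations against Lebesgue measure give the limit. The argument needs no closed form for the mixture, no factorials, no integration by parts and no normal approximation, and it yields the limit path by path.
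\end{abstract}

\tableofcontents

\section{Introduction}

Suppose a statistic $Y_0$ has been computed from a fixed dataset, and resampling supplies further statistics $Y_1,Y_2,\dots$ that are exchangeable given $Y_0$. The hypothesis under test is
\[
H_0:\ \text{the whole sequence } (Y_t)_{t\geq 0} \text{ is exchangeable.}
\]
Ties are broken by independent uniform random variables. Round $t$ is called a loss if $I_t:=\mathbf{1}\{Y_t\geq Y_0\}$ equals one, and $L_t:=I_1+\dots+I_t$ counts the losses. The limiting p-value is $\plim:=\lim_t L_t/t$. By de Finetti's theorem this limit exists almost surely, and given $\plim=q$ the indicators are i.i.d.\ $\mathrm{Ber}(q)$. We write $\PP_q$ for this i.i.d.\ law, $\PP_{H_0}$ for any null distribution and $\EE$ for expectation under the true distribution.

\citet{FR} test $H_0$ by betting on the indicators. Their main result describes the \emph{binomial mixture strategy} and has two halves. The strategy is log-optimal when its prior is the law of $\plim$ \citep[Theorem~5.1]{FR}. For a uniform prior on $[0,c]$, its wealth converges to $1/c$ if $\plim<c$ and to $0$ if $\plim>c$ \citep[Theorem~5.3]{FR}. How much calculation do these facts require? The purpose of this paper is to derive both in a few lines from the definition of the bets.

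\subsection{The argument at a high level}\label{sec:high}

We first describe the game of \citep{FR}. Throughout, $x$ is a binary word of length $t$ with $\ell$ ones, representing a value of $(I_1,\dots,I_t)$, and $x0$, $x1$ are its two extensions. Under $H_0$, given the relative order of $Y_0,\dots,Y_t$, the next statistic is equally likely to fall into each of the $t+2$ gaps, and $\ell+1$ of these lie above $Y_0$. The null probability of a loss after $x$ is therefore
\[
r(x):=\frac{\ell+1}{t+2}\in(0,1).
\]

A gambler starts with one unit. After seeing $x$, she picks factors $B(0),B(1)\geq0$ with $r(x)B(1)+(1-r(x))B(0)=1$, and her wealth is multiplied by $B(I_{t+1})$. This is the same as picking a \emph{forecast} $a(x)=r(x)B(1)\in[0,1]$. A strategy is thus a function $a$, and its wealth is determined by $W(\emptyset)=1$ and
\begin{equation}\label{eq:wealth}
r(x)\,W(x1)=a(x)\,W(x),\qquad (1-r(x))\,W(x0)=(1-a(x))\,W(x).
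\end{equation}
Adding the two equations gives
\begin{equation}\label{eq:fair}
W(x)=r(x)\,W(x1)+(1-r(x))\,W(x0).
\end{equation}
Hence $W_t:=W(I_1\dots I_t)$ is a nonnegative martingale under $H_0$, with $\EE_{H_0}[W_t]=1$. A strategy is \emph{log-optimal} if it maximizes $\EE[\log W_T]$ for every $T$.

The binomial strategy uses a constant forecast $p$. For its wealth $W^p$, the first equation in \eqref{eq:wealth} says that \emph{multiplying by $p$ amounts to appending a loss}, up to the factor $r(x)$. Averaging this statement over a prior shows that the mixture forecasts the posterior mean. Moreover, $p\mapsto W^p(x)$ is a probability density, so appending one or two losses gives its first two moments. These show that the density concentrates at the limiting p-value.

\subsection{Related work}

The closest work is \citep{FR}, to which the game, the strategies and all numbered statements in Sections~\ref{sec:mix} and~\ref{sec:every} are due. There the mixture is identified by an induction that tracks binomial coefficients. The limit is reached by first proving a closed form, through a backward induction with integration by parts, and then applying the de Moivre--Laplace theorem. The follow-up paper \citep{FBR} quotes the closed form and the limit.

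General theory offers other routes to the limit. The wealth is a conditional expectation of a function of $\plim$ under $H_0$, hence a Doob martingale of the kind used by \citet{KvM}. L\'evy's upward theorem then gives the limit, but only for Lebesgue-almost every $q$. That does not suffice, since the limiting p-value for a given dataset is one particular number. One can also replace de Moivre--Laplace by Chebyshev's inequality, or recognize a Beta density and quote its variance. Both variants still begin by computing an explicit distribution, and this is the step we omit.

Our individual tools are classical. Lemma~\ref{lem:density} is the table experiment of \citet{Bayes} combined with Laplace's rule of succession; see \citet{Gnedin} for a recent treatment by ranks. The quantity $W^p$ appears in the confidence sequence of \citet{Robbins}, which \citet{DGH} apply to Monte-Carlo tests, and its reciprocal is a prior-posterior ratio in the sense of \citet{WSR}. That a mixture of strategies plays their wealth-weighted average is the idea behind the universal portfolio of \citet{Cover}, and Bayesian strategies for coin tossing are studied by \citet{KTT}. The proof of log-optimality through an expected ratio is standard \citep{BC,RW}, and bounding a function by a parabola is the device of \citet{Korovkin}. In particular, our proof of Theorem~\ref{thm:opt} is the familiar Bayesian argument applied to this game. Our contribution is to let the same recursion prove Theorem~\ref{thm:limit} as well, so that the whole result rests on one short lemma.

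\subsection{Outline and contributions}

Section~\ref{sec:bin} contains that lemma. Sections~\ref{sec:opt} and~\ref{sec:limit} prove the two halves of the main result, without using any result of \citep{FR}. The rest is supplementary. Section~\ref{sec:closed} recovers the closed form, which is needed only to run the test, and Section~\ref{sec:every} treats the representation of fixed-sample e-values. Appendix~\ref{app} gives two extensions that come out of the proof.

\section{The binomial strategy}\label{sec:bin}

The binomial strategy with parameter $p\in[0,1]$ has forecast $a\equiv p$. Its wealth satisfies $W^p(\emptyset)=1$ and
\begin{equation}\label{eq:star}
r(x)\,W^p(x1)=p\,W^p(x),\qquad (1-r(x))\,W^p(x0)=(1-p)\,W^p(x).
\end{equation}
Let $\pi(x):=\PP_{H_0}(I_1\dots I_t=x)$. This is the product of the conditional probabilities $r$ or $1-r$ along $x$, so it is positive and is the same for all null distributions.

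\begin{lemma}\label{lem:density}
For every word $x$,
\[
\pi(x)\,W^p(x)=p^{\ell}(1-p)^{t-\ell}\qquad\text{and}\qquad \int_0^1W^p(x)\,dp=1,
\]
where $0^0=1$.
\end{lemma}

\begin{proof}
Multiplying the bets in \eqref{eq:star} along $x$ gives the first identity. For the second, compute $\pi(x)$ under the null distribution in which the $Y_i$ are i.i.d.\ uniform on $[0,1]$. Given $Y_0=1-p$ the indicators are i.i.d.\ $\mathrm{Ber}(p)$, so $\pi(x)=\int_0^1p^\ell(1-p)^{t-\ell}\,dp$.
\end{proof}

We never need the value of $\pi(x)$.

\section{The binomial mixture strategy}\label{sec:mix}

A \emph{working prior} is an arbitrary probability measure $\nu$ on $[0,1]$, written $f(p)\mu(dp)$ in \citep{FR}. The corresponding binomial mixture is
\[
\Wb^\nu(x):=\int W^p(x)\,\nu(dp).
\]
We use the subscript $\nu$ for the model in which $\plim$ has law $\nu$.

\subsection{General working prior: log-optimality}\label{sec:opt}

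\begin{theorem}[{\citep[Theorem~5.1]{FR}}]\label{thm:opt}
Let $\nu$ be any working prior.
\begin{enumerate}
\item[(i)] $\Wb^\nu$ is the wealth of the strategy $a(x)=\EE_\nu[\plim\mid L_t=\ell]$, where $a(x)\in[0,1]$ is arbitrary if $\PP_\nu(L_t=\ell)=0$.
\item[(ii)] If $\nu$ is the true law of $\plim$, then $\EE[\log W_T]\leq\EE[\log\Wb^\nu_T]$ for every $T$ and the wealth $W$ of every strategy. Equality holds only if $W=\Wb^\nu$ on all words of length at most $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:density}, $W^p(x)$ is proportional in $p$ to the likelihood $\PP_p(L_t=\ell)$. Bayes' rule thus reads $\int p\,W^p(x)\,\nu(dp)=a(x)\Wb^\nu(x)$, with both sides zero if $\PP_\nu(L_t=\ell)=0$. Integrating \eqref{eq:star} against $\nu$ therefore gives \eqref{eq:wealth} for $\Wb^\nu$, and $\Wb^\nu(\emptyset)=1$.

(ii) By Lemma~\ref{lem:density}, the true probability of $x$ is $\pi(x)\Wb^\nu(x)$. So $\Wb_T^\nu$ is almost surely positive, and it takes finitely many values. Since $\log z\leq z-1$,
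\[
\EE\Big[\log\frac{W_T}{\Wb^\nu_T}\Big]\ \leq\ \EE\Big[\frac{W_T}{\Wb^\nu_T}\Big]-1\ =\ \EE_{H_0}\big[W_T\mathbf{1}\{\Wb_T^\nu>0\}\big]-1\ \leq\ 0 .
\]
Equality in the first inequality forces $W_T=\Wb_T^\nu$ where $\Wb_T^\nu>0$, and equality in the last forces $W_T=0$ elsewhere. By \eqref{eq:fair}, the wealth at time $T$ determines the wealth at all earlier times.
\end{proof}

Thus the log-optimal strategy does not have to be derived beforehand. Parts (i) and (ii) together show that its forecast is $\EE[\plim\mid L_t]$.

\subsection{Uniform working prior: the limit and the resampling risk}\label{sec:limit}

Fix $c\in(0,1)$, let $u_c(p):=\mathbf{1}\{p\leq c\}/c$, and write $\Wb^{u_c}$ for the mixture with $\nu(dp)=u_c(p)\,dp$.

\begin{theorem}[{pathwise form of \citep[Theorem~5.3]{FR}}]\label{thm:limit}
Along every sequence of indicators with $L_t/t\to q\neq c$,
\[
\Wb^{u_c}_t\ \longrightarrow\ u_c(q)=\begin{cases}1/c,& q\in[0,c),\\ 0,& q\in(c,1].\end{cases}
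\]
In particular, by the strong law, this holds $\PP_q$-almost surely for every $q\neq c$.
\end{theorem}

\begin{proof}
By \eqref{eq:star}, $pW^p(x)=r(x)W^p(x1)$ and $p^2W^p(x)=r(x)r(x1)W^p(x11)$. Each $W^p(\cdot)$ integrates to one by Lemma~\ref{lem:density}, so
\begin{equation}\label{eq:moment}
\int_0^1(p-q)^2\,W^p(x)\,dp=r(x)r(x1)-2q\,r(x)+q^2 .
\end{equation}
The difference $|u_c(p)-u_c(q)|$ is at most $1/c$ and vanishes when $|p-q|<|c-q|$. It is therefore at most $(p-q)^2/(c(c-q)^2)$. Integrating against the density $W^p(x)$ gives
\begin{equation}\label{eq:bound}
\big|\Wb^{u_c}(x)-u_c(q)\big|\ \leq\ \frac{r(x)r(x1)-2q\,r(x)+q^2}{c\,(c-q)^2}.
\end{equation}
Along the given sequence, $r(x)=\frac{\ell+1}{t+2}$ and $r(x1)=\frac{\ell+2}{t+3}$ both tend to $q$, so the numerator tends to $q^2-2q^2+q^2=0$.
\end{proof}

Now fix a level $\alpha\in(0,1)$ and reject at $\tau:=\inf\{t\geq1:\Wb_t^{u_c}\geq1/\alpha\}$. The test has level $\alpha$ by Ville's inequality, which says that a nonnegative martingale started at one reaches $1/\alpha$ with probability at most $\alpha$. For $q\leq\alpha$, its \emph{resampling risk} is $\PP_q(\tau=\infty)$, the probability of missing a rejection that the limiting p-value would make.

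\begin{corol}[{\citep[Corollary~5.4]{FR}}]\label{cor:rr}
If $c<\alpha$, then $\PP_q(\tau=\infty)=0$ for every $q\in[0,c)$.
\end{corol}

\begin{proof}
The wealth tends to $1/c>1/\alpha$ almost surely.
\end{proof}

This completes the proof of the main result.

\subsection{Uniform working prior: the closed form by symmetry}\label{sec:closed}

To run the test one wants a formula for the wealth. It follows from the textbook relation between uniform order statistics and binomial tails.

\begin{proposition}[{\citep[Proposition~5.2]{FR}}]
We have $\Wb^{u_c}(x)=(1-\mathrm{Bin}(\ell;t+1,c))/c$, where $\mathrm{Bin}(\,\cdot\,;n,c)$ is the distribution function of the number of successes in $n$ independent $\mathrm{Ber}(c)$ trials.
\end{proposition}

\begin{proof}
Under $H_0$ the rank of $Y_0$ is uniform, so $\PP_{H_0}(L_t=\ell)=1/(t+1)$. By Lemma~\ref{lem:density}, $W^p(x)$ depends on $x$ only through $t$ and $\ell$. Summing the first identity of the lemma over the words with $\ell$ ones gives $W^p(x)=(t+1)\PP_p(L_t=\ell)$. Hence, for i.i.d.\ uniform $U_0,\dots,U_t$,
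\[
c\,\Wb^{u_c}(x)=(t+1)\,\PP\big(U_0\leq c\text{ and } U_0\text{ is the $(\ell+1)$-th smallest point}\big).
\]
By symmetry this is the probability that the $(\ell+1)$-th smallest point is at most $c$, that is, that more than $\ell$ of the $t+1$ points lie in $[0,c]$.
\end{proof}

\section{Every e-value based on the losses is a final wealth}\label{sec:every}

For completeness we include the representation theorem of \citep{FR}. We claim no new proof here: the construction is the Doob martingale of the e-value, developed in general by \citet{KvM}.

\begin{proposition}[{\citep[Theorem~6.1]{FR}}]
Let $E_T:\{0,\dots,T\}\to[0,\infty)$ satisfy $\sum_\ell E_T(\ell)=T+1$, and define
\[
E_t(\ell):=\frac{\ell+1}{t+2}\,E_{t+1}(\ell+1)+\frac{t+1-\ell}{t+2}\,E_{t+1}(\ell)\qquad(0\leq\ell\leq t<T).
\]
Then $\sum_\ell E_t(\ell)=t+1$ for all $t\leq T$, and $(E_t(L_t))_{t\leq T}$ is the unique wealth process that ends at $E_T(L_T)$. Its bets are $B(i)=E_{t+1}(\ell+i)/E_t(\ell)$ whenever $E_t(\ell)>0$.
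\end{proposition}

\begin{proof}
For $W(x):=E_t(\ell)$ the recursion is \eqref{eq:fair}. Every wealth obeys \eqref{eq:fair}, which gives uniqueness. It also follows that the null mean $\sum_\ell E_t(\ell)/(t+1)$ does not depend on $t$, so it equals one, and $W(\emptyset)=1$. If $W(x)>0$, the forecast $a(x)=r(x)W(x1)/W(x)\in[0,1]$ satisfies \eqref{eq:wealth}. If $W(x)=0$, then $W(x0)=W(x1)=0$ and any forecast does.
\end{proof}

\section{Discussion}

We have obtained the log-optimality, the limit and the zero resampling risk of the binomial mixture strategy from two facts: the recursion \eqref{eq:star}, and the fact that $W^p(x)$ is a likelihood normalized to integrate to one in $p$. Table~\ref{tab} compares the steps with those of the original proof. Arbitrary priors and the endpoints $q=0$ and $q=1$ are all covered. The only limit theorem in the argument is the convergence $L_t/t\to q$ that defines the limiting p-value.

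\begin{table}[h!]
\centering
\begin{tabular}{|p{3.1cm}|p{5.6cm}|p{4.9cm}|}
\hline
 & \textbf{Proof in \citep{FR}} & \textbf{Proof above}\\ \hline
Binomial wealth & Formula with binomial coefficients & Constant left unevaluated\\ \hline
Bets of the mixture & Induction using that formula & Integrate \eqref{eq:star} against $\nu$\\ \hline
Log-optimality & Oracle strategy derived separately & $\log z\leq z-1$, used once\\ \hline
Closed form for $u_c$ & Backward induction and integration by parts & Not needed\\ \hline
Limit of the wealth & Closed form and normal approximation, in two cases & Integrate \eqref{eq:star} against $dp$, twice\\ \hline
\end{tabular}
\caption{Steps in the two proofs of the main result.}
\label{tab}
\end{table}

\appendix

\section{Other working priors and the boundary case $q=c$}\label{app}

The proof of Theorem~\ref{thm:limit} uses little about $u_c$, and the bound \eqref{eq:bound} holds for every word and every $q\neq c$. Each observation gives an extension.

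\begin{proposition}
Let $\nu$ have a bounded Lebesgue density $f$ that is continuous at $q$. Then $\Wb_t^\nu\to f(q)$ along every sequence with $L_t/t\to q$.
\end{proposition}

\begin{proof}
For each $\epsilon>0$ there is a constant $K$ with $|f(p)-f(q)|\leq\epsilon+K(p-q)^2$ on $[0,1]$. Integrating against $W^p(x)$ and using \eqref{eq:moment} gives $\limsup_t|\Wb_t^\nu-f(q)|\leq\epsilon$.
\end{proof}

\begin{proposition}
Let $c<\alpha$ and $t\geq 1$. Then $\tau\leq t$ whenever
\begin{equation}\label{eq:stop}
\frac{L_t+1}{t+2}\ \leq\ c-\sqrt{\frac{\alpha}{4(\alpha-c)(t+3)}}\,.
\end{equation}
Consequently, Corollary~\ref{cor:rr} also holds for $q=c$.
\end{proposition}

\begin{proof}
Let $x$ satisfy \eqref{eq:stop}, put $r=r(x)<c$, and take $q=r$ in \eqref{eq:bound}. The numerator becomes $r(r(x1)-r)=r(1-r)/(t+3)$, so
\[
1-c\,\Wb^{u_c}(x)\ \leq\ \frac{1}{4(t+3)(c-r)^2}\ \leq\ 1-\frac{c}{\alpha}.
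\]
Hence $\Wb^{u_c}(x)\geq1/\alpha$. Under $\PP_c$, the law of the iterated logarithm states that $\liminf_t\,(L_t-ct)/\sqrt{2c(1-c)\,t\log\log t}=-1$ almost surely. Thus $\liminf_t\,(L_t-ct)/\sqrt t=-\infty$, and \eqref{eq:stop} holds for some $t$ almost surely.
\end{proof}

\end{document}
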